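\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{dsfont}

\newtheorem{Assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathds{1}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\begin{center}
{\Large \textbf{The exact worst-case constant for the uniform stochastic error of $k$-nearest neighbors regression with a radial kernel}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We study the supremum over $\mathbb{R}^p$ of the stochastic term of the $k$-nearest neighbors kernel regression estimator. The kernel is bounded, radial, nonincreasing and positive on the unit sphere, $k$ and $n/k$ grow polynomially, and the errors satisfy a moment condition and have conditional variance at most $\sigma^2$. For every design density, this supremum is almost surely at most $(\sigma+o(1))\sqrt{2\Gamma\log(n/k)/k}$, where $\Gamma$ is explicit. For each such kernel we construct densities giving equality. The constant $\Gamma$ is $\lceil p/2\rceil$ for the uniform kernel on the unit ball, and $\cosh^2(1/4)$ in all dimensions for the standard Gaussian kernel.

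\section{Introduction}
The $k$-nearest neighbors ($k$-NN) kernel estimators were studied in \cite{moore77} for a density and in \cite{collomb80} for a regression function. Their bandwidth increases where observations are scarce, so it is natural to measure their error on the whole space. This was done by Bengono Mintogo, Nkou and Nkiet \cite{bnn25} for kernels that decrease along rays, such as the Gaussian kernel. The stochastic term in their rate for the regression function is
\begin{equation}\label{old}
\sqrt{n\log(n)M_n^2/k_n^2},
\end{equation}
where $M_n\sim\sqrt{\log n}$ bounds the responses. We ask how far this term can be reduced. The preprint version of \cite{bnn25} assumes that the design density has a positive infimum on $\mathbb{R}^p$, which no probability density has. We therefore put no condition on this density.

For equal weights and sub-Gaussian errors, better bounds come from counting the possible sets of neighbors. Jiang \cite{jiang19} bounded the stochastic term by $2\sigma\sqrt{(p\log n+\log(2/\delta))/k}$ with probability $1-\delta$. Portier \cite{portier21} obtained a version for bounded classes of functions, and Bettinger, Portier and Saumard \cite{bps25} gave the bound $\sigma\sqrt{2\log((n+1)^{p+1}/\delta)/k}$, with probability $1-2\delta$. Exact constants are known for kernel estimators on compact sets where the design density is continuous and positive \cite{deheuvels04,einmahl00}. We know of no published exact constant for $k$-NN kernel regression over the whole space and all designs.

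We determine this constant for bounded radial nonincreasing kernels that are positive on the unit sphere, under polynomial growth of $k_n$ and $n/k_n$ and variance and moment conditions on the errors. The term \eqref{old} can be replaced by $(\sigma+o(1))\sqrt{2\Gamma\log(n/k_n)/k_n}$, and examples show that $\Gamma$ cannot be lowered. In general $\Gamma$ is smaller than what a union bound over neighborhoods gives. The reason is that the dimension acts only through the observations lying near the edge of the kernel's support. If this support is larger than the unit ball, the dimension has no effect until it exceeds an explicit threshold, and it never has one if the kernel tends to zero at the edge.

The upper bound combines the Clarkson--Shor theorem \cite{clarkson89}, applied to a subsample in the spirit of shallow packing lemmas \cite{dutta16}, with a variant of Stone's cone argument \cite{stone77}. The examples are inspired by point sets with Voronoi diagrams of maximal complexity \cite{klee80,seidel87}, and use the classical device of circles in orthogonal planes.

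Section \ref{est} fixes the notation. The assumptions and the theorems are stated in Section \ref{results}, and Section \ref{proofs} contains the proofs.

\section{The estimator and its stochastic term}\label{est}
Let $(X_i,Y_i)_{i\geqslant1}$ be independent copies of a pair $(X,Y)$ in $\mathbb{R}^p\times\mathbb{R}$, where $X$ has a density $f$ and $\mathbb{E}|Y|<\infty$. Put $r(x)=\mathbb{E}(Y|X=x)$ and $\xi_i=Y_i-r(X_i)$. We write $B(x,t)$ for the closed Euclidean ball, and $R_n(x)$ for the distance from $x$ to its $k_n$th nearest neighbor among $X_1,\dots,X_n$. For a kernel $K$, let
\[
\widehat f_n(x)=\frac{1}{nR_n(x)^p}\sum_{i=1}^nK\Big(\frac{X_i-x}{R_n(x)}\Big),\quad
\widehat g_n(x)=\frac{1}{nR_n(x)^p}\sum_{i=1}^nY_iK\Big(\frac{X_i-x}{R_n(x)}\Big).
\]
Given numbers $b_n\geqslant0$, the estimator of $r$ is
\[
\widehat r_n(x)=\frac{\widehat g_n(x)}{\max(\widehat f_n(x),b_n)} .
\]
It is the estimator of \cite{collomb80} when $b_n=0$, and that of \cite{bnn25} when $b_n>0$. Let $\overline r_n(x)$ be its conditional mean given the $X_i$, obtained by replacing $Y_i$ with $r(X_i)$. We compare
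\[
\Delta_n=\sup_{x\in\mathbb{R}^p}\left|\widehat r_n(x)-\overline r_n(x)\right|
\qquad\text{with}\qquad
\tau_n=\sqrt{\frac{2\log(n/k_n)}{k_n}} .
\]
If $r\equiv0$, then $\Delta_n$ is the full error $\sup_x|\widehat r_n(x)-r(x)|$.

\section{The exact constant}\label{results}
\subsection{Assumptions}
\begin{Assumption}\label{Akernel}
The kernel is a probability density $K(u)=\kappa(\|u\|)$, where $\kappa:[0,\infty)\to[0,\infty)$ is nonincreasing, continuous at $0$, left-continuous elsewhere, and $\kappa(1)>0$.
\end{Assumption}

\begin{Assumption}\label{Ak}
There are $c,c'>0$ such that $n^c\leqslant k_n\leqslant n^{1-c'}$ for large $n$.
\end{Assumption}

\begin{Assumption}\label{Anoise}
There are $\sigma>0$ and $q>2/c$ such that $\mathbb{E}(\xi_1^2|X_1)\leqslant\sigma^2$ almost surely and $\mathbb{E}|\xi_1|^q<\infty$.
\end{Assumption}

\noindent The continuity requirements in Assumption \ref{Akernel} only select a version of $K$, and jumps are allowed. Assumption \ref{Ak} covers the sequences $k_n\sim n^{c_1}$, $1/2<c_1<1$, of \cite{bnn25}. For these, $q=4$ suffices in Assumption \ref{Anoise}.

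\subsection{Main results}
Define
\[
m=\lceil p/2\rceil,\qquad \rho=\sup\{t:\kappa(t)>0\},\qquad
\lambda=\frac{\kappa(0)}{\kappa(1)},\qquad \mu=\frac{\kappa(\rho)}{\kappa(1)},
\]
with $\mu=0$ if $\rho=\infty$. If $\rho>1$, put
\begin{equation}\label{G1}
\Gamma=\frac{\Theta^2}{4(\Theta-1)},\qquad\text{where }\ \Theta=\max(\lambda+1,\,m\mu).
\end{equation}
If $\rho=1$, put
\begin{equation}\label{G2}
\Gamma=\begin{cases}
m&\text{if }\lambda\leqslant m+\sqrt{m^2-m},\\[1mm]
\dfrac{(\lambda^2-m)^2}{4\lambda(\lambda-1)(\lambda-m)}&\text{otherwise.}
\end{cases}
\end{equation}
We begin with the upper bound.

\begin{thm}\label{upper}
Under Assumptions \ref{Akernel} to \ref{Anoise}, for every density $f$ and every sequence $b_n\geqslant0$,
\[
\limsup_{n\to\infty}\frac{\Delta_n}{\tau_n}\leqslant\sigma\sqrt\Gamma\qquad\text{almost surely.}
\]
\end{thm}

\noindent This bound is attained along the full sequence of sample sizes, by densities that do not depend on the choice of $(k_n)$.

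\begin{thm}\label{lower}
Let $K$ satisfy Assumption \ref{Akernel}. There are densities $f_1$ and $f_2$, depending only on $K$ and $p$, with the following properties. The density $f_1$ is positive on $\mathbb{R}^p$, bounded, and has bounded derivatives of all orders. The density $f_2$ is supported by the unit ball and bounded away from zero on it. Suppose that Assumption \ref{Ak} holds and that $\xi_1$ is bounded, independent of $X_1$, and has variance $\sigma^2>0$. Then
\[
\lim_{n\to\infty}\frac{\Delta_n}{\tau_n}=\sigma\sqrt\Gamma\qquad\text{almost surely}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $f=f_1$ and $b_n\leqslant(k_n/n)^{28p}$ for large $n$;
\item[(b)] $f=f_2$ and $(b_n)$ is bounded.
\end{itemize}
\end{thm}

\begin{remark}
For the uniform kernel on the unit ball, which gives ordinary $k$-NN regression, $\Gamma=\lceil p/2\rceil$. For the uniform kernel on any strictly larger ball, $\Gamma=1$ if $p\leqslant4$ and $\Gamma=m^2/(4m-4)$ otherwise. For the standard Gaussian kernel, $\sqrt\Gamma=\cosh(1/4)\approx1.031$ for all $p$. Truncating this kernel at a radius $\rho>1$ leaves $\Gamma$ unchanged if and only if $me^{-\rho^2/2}\leqslant1+e^{-1/2}$. For $\rho=2$ this means $p\leqslant22$.
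\end{remark}

\begin{remark}
The sequences of \cite{bnn25} are $k_n\sim n^{c_1}$ and $b_n\sim n^{-c_2}$, with $1/2<c_1<1$ and $0<c_2<1/10$. Case (b) covers all of them, and case (a) covers those with $c_2>28p(1-c_1)$. The density $f_2$ is unbounded. We do not claim that $\Gamma$ remains optimal among bounded densities when $b_n$ is larger than in (a), or among bounded densities with light tails. Theorem \ref{upper} does not concern the bias $\overline r_n-r$, which requires assumptions on $r$ and $f$.
\end{remark}

\section{Proofs}\label{proofs}
We take $\sigma=1$ and write $k=k_n$ and $\overline\kappa=\kappa/\kappa(1)$. For $x\in\mathbb{R}^p$, let $w(x)\in[0,\lambda]^n$ have coordinates $\overline\kappa(\|X_i-x\|/R_n(x))$, and let $S(x)$ be their sum. At least $k$ coordinates are at least $1$, so $S(x)\geqslant k$. With $\langle w,\xi\rangle=\sum_{i\leqslant n}w_i\xi_i$, we have
\begin{equation}\label{repr}
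\widehat r_n(x)-\overline r_n(x)=\frac{\widehat f_n(x)}{\max(\widehat f_n(x),b_n)}\cdot\frac{\langle w(x),\xi\rangle}{S(x)} .
\end{equation}
For $\rho=1$ we use \eqref{G2} in the form
\begin{equation}\label{G3}
\Gamma=\max_{0\leqslant\alpha\leqslant1}\frac{\alpha\lambda^2+(1-\alpha)m}{(\alpha\lambda+1-\alpha)^2},
\end{equation}
where the maximum is reached at some $\alpha<1$. This is clear if $\lambda=1$. If $\lambda>1$, put $s=\alpha\lambda+1-\alpha$ and $A=(\lambda^2-m)/(\lambda-1)$. The ratio is $(As-A+m)/s^2$. Its derivative has the sign of $2(A-m)-As$, which equals $A-2m$ at $s=1$ and is negative at $s=\lambda$. So the maximum is $m$ if $A\leqslant2m$, and $A^2/(4(A-m))$ otherwise. This is \eqref{G2}.

\subsection{Preliminary results}
A \emph{trace} on a finite subset of $\mathbb{R}^p$ is its intersection with a closed ball. We use two known bounds for a set of $s\geqslant1$ points.
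\begin{itemize}
\item[(T1)] There are at most $(s+1)^{p+1}$ traces. This is Sauer's lemma, since balls have Vapnik--Chervonenkis dimension $p+1$.
\item[(T2)] For $\ell\geqslant1$, at most $C_ps^m\ell^{p+1}$ traces have $\ell$ points or fewer.
\end{itemize}
Indeed, by \cite{clarkson89}, half-spaces cut $O(s^{\lfloor d/2\rfloor}\ell^{\lceil d/2\rceil})$ subsets of size at most $\ell$ from $s$ points of $\mathbb{R}^d$. The lifting $x\mapsto(x,\|x\|^2)$, with $d=p+1$, gives (T2).

The $X_i$ are almost surely distinct, and we identify them with their indices. A vector $w\in[0,\infty)^n$ is \emph{layered} if each set $\{i:w_i>t\}$, $t\geqslant0$, is a trace on $\{X_1,\dots,X_\nu\}$ for some $\nu\leqslant n$. In particular, $w$ is layered if $w_i$ is a nonincreasing function of $\|X_i-x\|$. Put $a_n=n^{1/q}\log^2n$, so that $a_n=o(n^{c/2})$. The first lemma will control all approximation errors.

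\begin{lem}\label{crude}
Let $C_0=\sqrt{4p+12}$. Under Assumption \ref{Anoise}, almost surely, for large $n$, all $H>0$ and all layered $w,w'\in[0,H]^n$,
\[
|\langle w-w',\xi\rangle|\leqslant C_0\sqrt{H\|w-w'\|_1\log n}+Ha_n .
\]
\end{lem}

\noindent\textbf{Proof.}
Let $\zeta_{n,i}$ be $\xi_i\ind_{\{|\xi_i|\leqslant n^{1/q}\}}$ minus its conditional mean given $X_i$. This mean is at most $n^{1/q-1}\mathbb{E}(|\xi_i|^q|X_i)$ in absolute value. Also $\max_{i\leqslant n}|\xi_i|=o(n^{1/q})$ almost surely. By the law of large numbers,
\begin{equation}\label{trunc}
\sum_{i\leqslant n}|\xi_i-\zeta_{n,i}|=O(n^{1/q})\qquad\text{almost surely.}
\end{equation}
Conditionally on the design, Bernstein's inequality gives, for $v\in\mathbb{R}^n$ and $t>0$,
\begin{equation}\label{bern}
P\left(|\langle v,\zeta_n\rangle|>\|v\|_2\sqrt{2t}+\|v\|_\infty n^{1/q}t\right)\leqslant2e^{-t}.
\end{equation}
By (T1), there are at most $(n+1)^{2p+4}$ pairs $A,A'$ of level sets of layered vectors. Apply \eqref{bern} to $\ind_A-\ind_{A'}$ with $t=(2p+6)\log n$. By the Borel--Cantelli lemma and \eqref{trunc}, eventually all these pairs satisfy
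\[
|\langle\ind_A-\ind_{A'},\xi\rangle|\leqslant C_0\sqrt{|A\triangle A'|\log n}+a_n .
\]
Take $A=\{w>t\}$ and $A'=\{w'>t\}$, and integrate over $t\in[0,H]$. The integral of $|A\triangle A'|$ is $\|w-w'\|_1$, so the Cauchy--Schwarz inequality finishes the proof. \fin

\bigskip

Fix $\delta\in(0,1)$. For $B=B(x,R)$ with $R>0$, write $B^-=B(x,(1-\delta)R)$.

\begin{lem}\label{cone}
Let $Z\subset\mathbb{R}^p$ be finite and $\ell\geqslant1$. For $y,z\in Z$, write $y\to z$ if some ball $B$ satisfies $|B\cap Z|\leqslant\ell$, $y\in B^-$ and $z\in B$. Then, for every $z\in Z$,
\[
|\{y\in Z:y\to z\}|\leqslant C_{p,\delta}\,\ell .
\]
\end{lem}

\noindent\textbf{Proof.}
Cover the unit sphere by finitely many sets of diameter at most $\delta/2$, and consider the corresponding cones with apex $z$. In one cone, let $y\neq z$ be a farthest point from $z$ such that $y\to z$. Let $B$, of radius $R$, be an associated ball, and let $d=\|y-z\|\leqslant2R$. If $y'\neq z$ is in the cone and $\|y'-z\|\leqslant d$, the point $z+d(y'-z)/\|y'-z\|$ is within $\delta R$ of $y$. It therefore belongs to $B$, and by convexity so does $y'$. Hence each cone contributes at most $\ell$ points. \fin

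\bigskip

The next lemma is the main step. In it, the factor $m$ multiplies only the weights in the shell $B\setminus B^-$. Fix a nonincreasing function $\psi:[0,1]\to[0,\lambda]$. For $B=B(x,R)$ and $i\leqslant n$, put $w^B_i=\psi(\|X_i-x\|/R)$ if $X_i\in B$, and $w_i^B=0$ otherwise. Put also
\[
u_i^B=w_i^B\ind_{B^-}(X_i),\qquad Q(B)=\|u^B\|_2^2+m\|w^B-u^B\|_2^2 .
\]

\begin{lem}\label{key}
Let $\varepsilon>0$. Under Assumption \ref{Anoise}, almost surely, for large $n$, all integers $h\in[n^c,n]$ and all balls $B$ containing at most $h$ of $X_1,\dots,X_n$,
\[
|\langle w^B,\xi\rangle|\leqslant\sqrt{2Q(B)\log(n/h)}+\varepsilon\sqrt{h\log n}.
\]
\end{lem}

\noindent\textbf{Proof.}
Fix $\eta\in(0,1)$. The letter $C$ denotes constants depending only on $p$ and $\lambda$. The symbol $\Lambda_n$ denotes powers of $\log n$ whose exponents depend only on $p,\lambda,\delta,\eta$. In Steps 1 to 3 we condition on the design, take $n$ large and fix a real $h\in[n^c,n]$. A ball is \emph{admissible} if it contains at most $h$ sample points.

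\medskip

\noindent\emph{Step 1: a subsample.} Put $\ell=2\log^2n$. There is $Z\subset\{X_1,\dots,X_n\}$ such that:
\begin{itemize}
\item[(i)] $|Z|\leqslant\ell n/h$;
\item[(ii)] each admissible ball contains at most $\ell$ points of $Z$;
\item[(iii)] two traces on the sample that agree on $Z$ differ in at most $\eta h$ points.
\end{itemize}
To see this, keep each point independently with probability $\log^2(n)/h$. Condition (i), or (ii) for one trace, fails with probability at most $\exp(-\log^2(n)/3)$ by Chernoff's bound. Condition (iii) for one pair fails with probability at most $\exp(-\eta\log^2n)$. By (T1), the total is less than $1$.

Let $w$ be $w^B$ or $u^B$, with $B$ admissible. The \emph{code} of $w$ is the list of the sets $Z\cap\{w>j\eta\}$, $1\leqslant j\leqslant\lambda/\eta$. The vector $\eta\sum_j\ind_{\{w>j\eta\}}$ is within $\eta h$ of $w$ in the norm $\|\cdot\|_1$. By (iii), two such vectors $w,w'$ with the same code satisfy
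\begin{equation}\label{close}
\|w-w'\|_1\leqslant(2+\lambda)\eta h,\qquad\|w-w'\|_2\leqslant C\sqrt{\eta h}.
\end{equation}

\noindent\emph{Step 2: counting the codes.} Give each admissible ball an \emph{anchor}: a point of $Z\cap B^-$ if there is one, and a symbol $*$ otherwise. Let $D(y)=\{z\in Z:y\to z\}$ for $y\in Z$, let $D(*)=Z$, and put $d_y=\max(1,|D(y)|)$. Counting the pairs $y\to z$ with Lemma \ref{cone}, we get
\begin{equation}\label{W}
W:=\sum_{y\in Z\cup\{*\}}d_y\leqslant1+(2+C_{p,\delta}\ell)|Z|\leqslant\Lambda_n\frac nh .
\end{equation}
Consider the admissible balls with anchor $y$. If $y\in Z$, then $Z\cap B^-$ lies in the fixed set $\{y':y'\to y\}$, which has at most $C_{p,\delta}\ell$ points. The code of $u^B$ is a list of traces on this set, so it takes at most $\Lambda_n$ values by (T1). If $y=*$, it takes one value.

In both cases, $Z\cap B$ is a trace on $D(y)$ with at most $\ell$ points. By (T2), it takes at most $\Lambda_nd_y^m$ values. The codes of $u^B$ and $w^B$ are lists of traces on $Z\cap B$. By (T1), the pair of codes also takes at most $\Lambda_nd_y^m$ values.

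\medskip

\noindent\emph{Step 3: two union bounds.} Define $v^B$ by $w^B=(1-1/m)u^B+v^B$, and put
\[
t_y=\log(W/d_y)+\eta\log n,\qquad t'_y=t_y+m\log d_y .
\]
Both numbers are at most $C\log n$. For each anchor $y$ and each code of $u^B$, choose one ball and apply \eqref{bern} to its vector $u^B$ with $t=t_y$. For each anchor $y$ and each pair of codes, choose one ball and apply \eqref{bern} to its vector $v^B$ with $t=t'_y$. The total probability of the exceptional events is at most
\[
2\Lambda_n\sum_y\big(e^{-t_y}+d_y^me^{-t'_y}\big)=4\Lambda_nn^{-\eta}.
\]
Fix an integer $s>1/\eta$. Restrict $n$ to the $s$th powers of integers, and $h$ to the numbers $n2^{-i}$ in $[n^c,n]$. These probabilities then have a finite sum, so almost surely only finitely many exceptional events occur.

By \eqref{trunc}, \eqref{close} and Lemma \ref{crude}, we may pass from $\zeta_n$ to $\xi$, and from the chosen balls to any admissible ball $B$ with anchor $y$. This gives
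\[
|\langle w^B,\xi\rangle|\leqslant\Big(1-\frac1m\Big)\|u^B\|_2\sqrt{2t_y}+\|v^B\|_2\sqrt{2t'_y}+C\sqrt{\eta h\log n}.
\]
The vectors $u^B$ and $w^B-u^B$ have disjoint supports, and $v^B=u^B/m+(w^B-u^B)$. Therefore
\[
\Big(1-\frac1m\Big)\|u^B\|_2^2+m\|v^B\|_2^2=Q(B).
\]
Moreover, $d_y$ cancels in the combination
\[
\Big(1-\frac1m\Big)t_y+\frac{t'_y}{m}=\log W+\eta\log n\leqslant\log(n/h)+2\eta\log n,
\]
where we used \eqref{W}. Since $Q(B)\leqslant m\lambda^2h$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{grid}
|\langle w^B,\xi\rangle|\leqslant\sqrt{2Q(B)\log(n/h)}+C\sqrt{\eta h\log n}
\end{equation}
for the restricted values of $n$ and $h$.

\medskip

\noindent\emph{Step 4: all $n$ and $h$.} Let $\nu$ be the largest $s$th power not exceeding $n$, so that $\nu/n\to1$. Given the unordered set $\{X_1,\dots,X_n\}$, the set $\{X_{\nu+1},\dots,X_n\}$ is a uniform subset of size $n-\nu$. It meets a given trace of size at most $h$ in $\eta h$ points or more with probability at most $2^h(1-\nu/n)^{\eta h}$. This is at most $2^{-h}$ for large $n$. The sum over the traces, the integers $h\geqslant n^c$ and $n$ is finite.

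Almost surely, for large $n$, every admissible ball thus contains at most $\eta h$ points of index above $\nu$. By Lemma \ref{crude}, they contribute at most $C\sqrt{\eta h\log n}$ to $|\langle w^B,\xi\rangle|$. To the first $\nu$ points, apply \eqref{grid} with the smallest $h'=\nu2^{-i}$ such that $h'\geqslant\min(h,\nu)$. We have $h'\leqslant2h$ and $\nu/h'\leqslant n/h$, and deleting points does not increase $Q(B)$. So \eqref{grid} holds for all large $n$ and all integers $h\in[n^c,n]$, with a larger $C$. It remains to choose $\eta$ with $C\sqrt\eta\leqslant\varepsilon$. \fin

\bigskip

The last lemma provides the geometry of the examples. When $\rho>1$, the $k$-NN radius will be the distance to a point $z_*$, and the ball $\rho$ times larger must pick out prescribed points.

\begin{lem}\label{pattern}
Let $p\geqslant3$ and $1\leqslant\rho<\infty$. For large $N$ and any integer $1\leqslant J\leqslant N$, there are points $x_*,z_*$ and $m$ groups of $J$ points, called sites, all of norm $O(1)$, with the following property. For each selection of one site per group, there are $x=x_*+O(1/N)$ and $t=\sqrt{1+\rho^2}+O(1/N)$ such that:
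\begin{itemize}
\item[(i)] each selected site $y$ satisfies $t-1/N\leqslant\|x-y\|\leqslant t-N^{-25}$;
\item[(ii)] each other site $y$ satisfies $\|x-y\|\geqslant t+N^{-25}$;
\item[(iii)] $\|x-z_*\|=t/\rho$ if $\rho>1$.
\end{itemize}
The implied constants depend only on $p$ and $\rho$.
\end{lem}

\noindent\textbf{Proof.}
We work in a subspace $(\mathbb{R}^2)^{m-1}\times\mathbb{R}$ of $\mathbb{R}^p$. Let $\mathbf e$ be the unit vector of the last factor, and $\mathbf e_j(s)$ the unit vector of angle $s$ in the $j$th plane. Put $\epsilon=N^{-2}$ and
\[
E(\mathbf s)=\frac1{\sqrt{m-1}}\sum_{j<m}\mathbf e_j(s_j),\qquad
\omega_\phi=\cos\phi\,E(0)+\sin\phi\,\mathbf e .
\]
For $j<m$, group $j$ consists of the points $\epsilon^3\mathbf e_j(s)$, $s\in\{\epsilon^4,2\epsilon^4,\dots,J\epsilon^4\}$. Group $m$ consists of the points
\[
y_\phi=2h_\phi\omega_\phi,\qquad h_\phi=1+\rho\sin\phi-\epsilon^2/4,\qquad\phi\in\{\epsilon,2\epsilon,\dots,J\epsilon\}.
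\]
Let $x_*=E(0)+\rho\mathbf e$ and $z_*=(\rho-1/\rho)\mathbf e$. For a selection $(\mathbf s,\phi)$, set
\[
x=uE(\mathbf s)+(\rho+\sin\phi)\mathbf e,\qquad t^2=\|x\|^2+g(u),
\]
where $g(u)=\epsilon^6+\epsilon^{12}-2\epsilon^3u/\sqrt{m-1}$. If $\rho=1$, take $u=\cos\phi$. If $\rho>1$, note that
\[
t^2-\rho^2\|x-z_*\|^2=(\rho^2-1)(\cos^2\phi-u^2)+g(u).
\]
This vanishes at some $u=\cos\phi+O(\epsilon^3)$. We take that value, which gives (iii).

Since $\phi\leqslant1/N$ and $s_j\leqslant\epsilon^3$, in both cases
\[
x=\omega_\phi+\rho\mathbf e+O(\epsilon^3),\qquad t^2=\|\omega_\phi+\rho\mathbf e\|^2+O(\epsilon^3).
\]
The estimates for $x$ and $t$ follow. Expanding the squares, we find
\begin{align*}
\|x-\epsilon^3\mathbf e_j(s')\|^2-t^2&=\frac{2\epsilon^3u}{\sqrt{m-1}}\big(1-\cos(s'-s_j)\big)-\epsilon^{12},\\
\|x-y_{\phi'}\|^2-t^2&=4h_{\phi'}\big(1-\cos(\phi'-\phi)-\epsilon^2/4\big)+O(\epsilon^3).
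\end{align*}
Here $u$ and $h_{\phi'}$ are $1+O(1/N)$. For large $N$, these differences lie in $[-2\epsilon^2,-\epsilon^{12}]$ at the selected sites, and are at least $\epsilon^{12}=N^{-24}$ at the others. This proves (i) and (ii). \fin

\subsection{Proof of Theorem \ref{upper}}
Fix $\eta\in(0,1)$. Choose a finite $\rho'\in[1,\rho]$ and $\delta\in(0,1)$ such that
\[
\overline\kappa(\rho')>0,\qquad\overline\kappa((1-\delta)\rho')\leqslant\mu+\eta,\qquad\overline\kappa(t)\leqslant\eta\ \text{ for }t>\rho',
\]
and such that $(1-\delta)\rho'\geqslant1$ if $\rho>1$. When $\mu>0$, take $\rho'=\rho$ and use left-continuity. When $\mu=0$, use that $\rho>1$ and that $\overline\kappa(t)\to0$ as $t\uparrow\rho$.

Let $x\in\mathbb{R}^p$, $w=w(x)$ and $S=S(x)$. The bounds below hold almost surely for large $n$, uniformly in $x$. If $S\geqslant k/\eta$, Lemma \ref{crude} with $w'=0$ gives
\begin{equation}\label{bigS}
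\frac{|\langle w,\xi\rangle|}{S}\leqslant C_0\sqrt{\frac{\lambda\eta\log n}{k}}+o(\tau_n).
\end{equation}
Suppose now that $S<k/\eta$. The ball $B=B(x,\rho'R_n(x))$ then contains at most $h=\lceil k/(\eta\overline\kappa(\rho'))\rceil$ sample points, and $k\leqslant h=O(k)$. Apply Lemma \ref{key} with $\psi(t)=\overline\kappa(\rho't)$ and a fixed $\varepsilon$ such that $\varepsilon^2h\leqslant\eta k$. The remainder $w-w^B$ is the difference of the layered vectors $\min(w,\eta)$ and $\min(w^B,\eta)$, so Lemma \ref{crude} applies to it with $H=\eta$. As $S\geqslant k$, we obtain
\begin{equation}\label{smallS}
\frac{|\langle w,\xi\rangle|}{S}\leqslant\sqrt{\frac{kQ(B)}{S^2}}\,\tau_n+(1+C_0)\sqrt{\frac{\eta\log n}{k}}+o(\tau_n).
\end{equation}
We bound $kQ(B)/S^2$ as in the proof of Kantorovich's inequality.

\medskip

\noindent\emph{The case $\rho>1$.} Put $\Theta_\eta=\max(\lambda+1,m(\mu+\eta))$. The $k$ nearest neighbors lie in $B^-$ and have weights in $[1,\Theta_\eta-1]$. For them, $w_i^2\leqslant\Theta_\eta w_i-(\Theta_\eta-1)$. Each other point contributes at most $\Theta_\eta w_i$ to $Q(B)$, because $w_i\leqslant\lambda$ in $B^-$ and $w_i\leqslant\mu+\eta$ in $B\setminus B^-$. Hence
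\[
\frac{kQ(B)}{S^2}\leqslant\Theta_\eta\frac kS-(\Theta_\eta-1)\frac{k^2}{S^2}\leqslant\frac{\Theta_\eta^2}{4(\Theta_\eta-1)} .
\]

\noindent\emph{The case $\rho=1$.} For $X_i\in B^-$, write $w_i=\alpha_i\lambda+1-\alpha_i$ with $\alpha_i\in[0,1]$. By convexity, $w_i^2\leqslant\alpha_i\lambda^2+(1-\alpha_i)m$. For $X_i\in B\setminus B^-$ we have $1\leqslant w_i\leqslant1+\eta$, and we put $\alpha_i=0$. Let $\alpha$ be the mean of the $\alpha_i$ over the $k'\geqslant k$ sample points of $B$. Then
\[
Q(B)\leqslant(1+\eta)^2k'\big(\alpha\lambda^2+(1-\alpha)m\big),\qquad S\geqslant k'(\alpha\lambda+1-\alpha).
\]
By \eqref{G3}, $kQ(B)/S^2\leqslant(1+\eta)^2\Gamma$.

\medskip

In both cases the bound tends to $\Gamma$ as $\eta\to0$. By Assumption \ref{Ak}, $\log(n)/k\leqslant\tau_n^2/(2c')$. The theorem follows from \eqref{repr}, \eqref{bigS} and \eqref{smallS}, on letting $\eta\to0$ along a sequence. \fin

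\subsection{Proof of Theorem \ref{lower}}
By Theorem \ref{upper}, only the lower bound has to be proved.

\medskip

\noindent\emph{Step 1: the proportions.} We choose $\alpha,\beta,\gamma\geqslant0$ as follows.
\begin{itemize}
\item[(I)] If $m=1$, or if $\rho>1$ and $m\mu\leqslant\lambda+1$, then $\Gamma=(\lambda+1)^2/(4\lambda)$. Take $\alpha=1/(\lambda+1)$, $\beta=1-\alpha$, $\gamma=0$.
\item[(II)] If $\rho>1$ and $m\mu>\lambda+1$, then $\rho<\infty$ and $\Theta=m\mu>2$. Take $\alpha=0$, $\beta=1$, $\gamma=(1-2/\Theta)/\mu$.
\item[(III)] If $\rho=1$ and $m\geqslant2$, then $\mu=1$. Take a maximizer $\alpha<1$ in \eqref{G3}, $\beta=0$, $\gamma=1-\alpha$.
\end{itemize}
Put
\[
Q_0=\alpha\lambda^2+\beta+m\gamma\mu^2,\qquad S_0=\alpha\lambda+\beta+\gamma\mu,\qquad\chi=\frac{\alpha\lambda^2+\beta}{Q_0}.
\]
Substitution shows that $Q_0/S_0^2=\Gamma$ in all three cases.

\medskip

\noindent\emph{Step 2: the densities.} The construction has one stage for each large integer $j$. At stage $j$, let
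\[
N=N_j=\exp(\sqrt j),\qquad M=N/j^2,\qquad G=\lceil M^\chi\rceil,\qquad J=\lceil M^{1-\chi}\rceil .
\]
In cases (II) and (III), take the configuration of Lemma \ref{pattern}, and call its $J^m$ points $x$ \emph{test points}. In case (I), take two points $x_*,z_*$ with $x_*=0$ and $\|z_*\|=1$, no sites, and $x_*$ as the only test point.

Fix a $C^\infty$ density $\varphi$ supported by the unit ball. A \emph{cluster} at a point is a multiple of $\varphi$, translated to that point and rescaled to radius $N^{-26}$. The \emph{pattern} of stage $j$ has a cluster of mass $\alpha/N$ at $x_*$, one of mass $\beta/N$ at $z_*$, and one of mass $\gamma/(mN)$ at each site. Clusters of mass zero are omitted.

The pattern and its test points lie in a ball $B(0,C_1)$, with $C_1$ independent of $j$. Since $\kappa$ tends to $0$, we can choose $T_j>3C_1$ with
\begin{equation}\label{far}
\overline\kappa\big((T_j-C_1)/(2C_1)\big)\leqslant N^{-2}.
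\end{equation}
We call $B(0,T_j)$ the \emph{zone} of the pattern.

Stage $j$ consists of $G$ copies of the pattern, obtained by translation and rescaling, with the masses unchanged. Its total mass is at most $4(1+\gamma)/j^2$. We keep the stages $j\geqslant j_0$, with $j_0$ so large that their total mass is less than $1$. The remaining mass goes to a background density. The zones of all the copies of all the stages are taken pairwise disjoint.
\begin{itemize}
\item For $f_1$, the background is standard Gaussian. Each copy is dilated by $N^{26}$, and placed so far away that its zone has Gaussian measure at most $\exp(-N)$. The clusters together form the convolution of $\varphi$ with a finite measure, so $f_1$ has the stated properties.
\item For $f_2$, the background is uniform on the unit ball. Each copy is rescaled by a factor at most $\exp(-N)$, so that its zone lies in the unit ball and has background measure at most $\exp(-N)$.
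\end{itemize}
We regard each $X_i$ as labelled by the component of the mixture from which it is drawn.

\medskip

\noindent\emph{Step 3: the weights at the test points.} Given $n$, we use the stage $j$ with $N_{j+1}\leqslant n/k<N_{j+2}$. Write $L=\log(n/k)$. Then $\log M\sim L$, $L\geqslant c'\log n$, and
\[
k\Big(1+\frac1{2\log n}\Big)\leqslant\frac nN\leqslant k(1+o(1)).
\]
By Chernoff's bound and the Borel--Cantelli lemma, the following holds almost surely for large $n$. No background point falls in a zone of stage $j$, and the size of each cluster of stage $j$ is within $k^{2/3}$ of its mean. From now on we condition on such a labelled design. All estimates are uniform over the copies and their test points.

Fix a test point $x$ of a copy, and measure distances in the units of the pattern. The \emph{core} consists of the clusters at $x_*$ and $z_*$ in cases (I) and (II), and of those at $x_*$ and the selected sites in case (III). Its mass is $1/N$, so it contains between $k$ and $k+o(k)$ sample points. They are closer to $x$ than all other sample points. Thus all but $o(k)$ of them lie in $B(x,R_n(x))$.

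Since $\alpha<1$, the cluster at $x_*$ has fewer than $k$ points. Consequently:
\begin{itemize}
\item In case (I), $|R_n(x)-1|\leqslant N^{-26}$.
\item In case (II), $|\rho R_n(x)-t|\leqslant\rho N^{-26}$ by Lemma \ref{pattern}(iii). By (i) and (ii), the selected clusters lie in $B(x,\rho R_n(x))$, within $O(1/N)$ of its boundary, and the clusters at the other sites lie outside it.
\item In case (III), $t-2/N\leqslant R_n(x)\leqslant t$. The selected clusters are at distance $R_n(x)+O(1/N)$ from $x$, and the clusters at the other sites lie outside $B(x,R_n(x))$.
\end{itemize}
By \eqref{far}, the points outside the zone have total weight at most $nN^{-2}=o(k)$.

Let $w^*(x)$ equal $\lambda$ on the cluster at $x_*$, $1$ on the cluster at $z_*$, $\mu$ on the selected clusters, and $0$ elsewhere. The function $\overline\kappa$ is continuous at $0$ and left-continuous elsewhere, so the description above gives
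\begin{equation}\label{ideal}
\|w(x)-w^*(x)\|_1=o(k),\qquad S(x)=(S_0+o(1))k .
\end{equation}
In particular $\|w(x)-w^*(x)\|_2^2=o(k)$. There are at most $n^{m+1}$ test points, and the errors are bounded. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{neglect}
\max_x|\langle w(x)-w^*(x),\xi\rangle|=o(\sqrt{kL}),
\end{equation}
where the maximum is over the test points.

In the original units, $\widehat f_n(x)\geqslant\kappa(1)k/(nR_n(x)^p)$. At the test points, this is at least a constant times $(k/n)^{26p+1}$ for $f_1$, and it tends to infinity for $f_2$. In both (a) and (b), therefore,
\begin{equation}\label{floor}
\widehat f_n(x)\geqslant b_n\quad\text{at all test points, for large }n.
\end{equation}

\noindent\emph{Step 4: choosing the copy and the sites.} Fix $\theta\in(0,1)$. Call a cluster \emph{high} if the sum of its errors is at least $\theta\sqrt{2kL/Q_0}$ times $\alpha\lambda$, $\beta$ or $\gamma\mu$, according as it sits at $x_*$, at $z_*$ or at a site. The sizes of these clusters are asymptotic to $\alpha k$, $\beta k$ and $\gamma k/m$.

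We use Cram\'er's moderate deviation theorem \cite[Chapter VIII]{petrov75}. For bounded, centered i.i.d.\ variables of variance $1$, it gives
\[
\log P(\xi_1+\dots+\xi_s\geqslant a\sqrt s)\sim-a^2/2\qquad\text{as }a\to\infty,\ a=o(\sqrt s).
\]
Different clusters have independent errors. So, in a given copy, the clusters present at $x_*$ and $z_*$ are all high with probability $M^{-\theta^2\chi+o(1)}$. The cluster at a given site is high with probability $M^{-\theta^2(1-\chi)+o(1)}$.

If $\chi>0$, the probability that no copy has all its clusters at $x_*$ and $z_*$ high is at most
\[
\exp\big(-M^{(1-\theta^2)\chi+o(1)}\big).
\]
If $\chi=0$, there are no such clusters. If $\chi<1$, the probability that some group of some copy has no high cluster is at most
\[
mG\exp\big(-M^{(1-\theta^2)(1-\chi)+o(1)}\big).
\]
If $\chi=1$, there are no sites. Both bounds are summable in $n$.

Almost surely, for large $n$, we can thus choose a copy, and then one site in each of its groups, so that the corresponding test point satisfies
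\[
\langle w^*(x),\xi\rangle\geqslant\theta\sqrt{\frac{2kL}{Q_0}}\,\big(\alpha\lambda^2+\beta+m\gamma\mu^2\big)=\theta\sqrt{2kLQ_0}.
\]
By \eqref{repr}, \eqref{ideal}, \eqref{neglect} and \eqref{floor},
\[
\liminf_{n\to\infty}\frac{\Delta_n}{\tau_n}\geqslant\theta\frac{\sqrt{Q_0}}{S_0}=\theta\sqrt\Gamma\qquad\text{almost surely.}
\]
Letting $\theta\uparrow1$ along a sequence completes the proof. \fin

\begin{thebibliography}{99}
\bibitem{bnn25} L. Bengono Mintogo, E.D.D. Nkou and G.M. Nkiet, 2025. Rates of strong uniform consistency for the $k$-nearest neighbors kernel estimators of density and regression function. C. R. Math. 363, 1035--1046. Preprint version: arXiv, August 2024.
\bibitem{bps25} J. Bettinger, F. Portier and A. Saumard, 2025. A theory of shape regularity for local regression maps. arXiv:2501.18204.
\bibitem{clarkson89} K.L. Clarkson and P.W. Shor, 1989. Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4, 387--421.
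\bibitem{collomb80} G. Collomb, 1980. Estimation de la r\'egression par la m\'ethode des $k$ points les plus proches avec noyau: quelques propri\'et\'es de convergence ponctuelle. Lecture Notes in Math. 821, 159--175.
\bibitem{deheuvels04} P. Deheuvels and D.M. Mason, 2004. General asymptotic confidence bands based on kernel-type function estimators. Stat. Inference Stoch. Process. 7, 225--277.
\bibitem{dutta16} K. Dutta, E. Ezra and A. Ghosh, 2016. Two proofs for shallow packings. Discrete Comput. Geom. 56, 910--939.
\bibitem{einmahl00} U. Einmahl and D.M. Mason, 2000. An empirical process approach to the uniform consistency of kernel-type function estimators. J. Theoret. Probab. 13, 1--37.
\bibitem{jiang19} H. Jiang, 2019. Non-asymptotic uniform rates of consistency for $k$-NN regression. Proc. AAAI Conf. Artificial Intelligence 33. arXiv:1707.06261.
\bibitem{klee80} V. Klee, 1980. On the complexity of $d$-dimensional Voronoi diagrams. Arch. Math. 34, 75--80.
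\bibitem{moore77} D.S. Moore and J.W. Yackel, 1977. Consistency properties of nearest neighbor density function estimators. Ann. Statist. 5, 143--154.
\bibitem{petrov75} V.V. Petrov, 1975. Sums of Independent Random Variables. Springer, Berlin.
\bibitem{portier21} F. Portier, 2021. Nearest neighbor empirical processes. arXiv:2110.15083.
\bibitem{seidel87} R. Seidel, 1987. On the number of faces in higher-dimensional Voronoi diagrams. Proc. 3rd Symposium on Computational Geometry, 181--185.
\bibitem{stone77} C.J. Stone, 1977. Consistent nonparametric regression. Ann. Statist. 5, 595--645.
\end{thebibliography}
\end{document}
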